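# On the Exact Location of the Minimizer of a Sum of Strongly Convex Functions with Gradients Bounded on a Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each function in a sum is known only through its minimizer, its strong convexity parameter, and a bound on its gradient over a given convex set. For two functions, Kuwaranancharoen and Sundaram found an outer approximation of the region in which the minimizer of the sum can lie. We determine this region, up to closure, for any number of functions. For a general convex set, we obtain it as the limit of finite second-order cone systems, with a convergence rate. For every ball, and for every sufficiently curved convex set, we give a necessary and sufficient condition in terms of an explicit optimal control problem. When the boundary is smooth, this reduces to a first-order equation with a unique classical solution. Finally, we show that no finite system of polynomial inequalities in the data describes the region, even for two functions on a disk.

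## I. Introduction

Many tasks in learning, estimation and control require the nodes of a network to minimize the sum of their private convex functions. When some nodes are adversarial [6], or when the functions are hidden, only a summary of each function may be available. The points that could minimize the sum, given these summaries, then determine how accurately any method can locate the solution.

Kuwaranancharoen and Sundaram [1] studied this region for two strongly convex functions with known minimizers. They derived outer approximations in two settings. In the first, the gradients are bounded at the minimizer of the sum. In the second, they are bounded throughout a convex set.

The first setting is now well understood. The boundary and interior of the region were found in [2]. Zamani, Glineur and Hendrickx [3] then gave an exact algebraic description, and also treated sums of many functions with Lipschitz gradients. Related questions appear in [4], [5]. For the second setting, the best result that we know of is still the outer approximation in [1, Theorem 2].

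The difficulty is that a bound on a whole set involves infinitely many points. The argument in [3] only needs to interpolate each function at two points, using the conditions of [7], and the resulting function may have large gradients elsewhere. Interpolation with bounded subgradients has been solved for weakly convex functions on the whole space [8], but that result does not cover strongly convex functions on a prescribed set.

In this paper, **we replace the outer approximation in the second setting by necessary and sufficient conditions, for any number of functions.** As in [1], [3], we find the possible gradients of each function separately and ask whether they can sum to zero. We also use the interpolation construction of [7], the perturbation idea of Perron's method [9], and standard dynamic programming arguments [10]. The main new step is Lemma 5, which reduces the global constraints to a first-order condition on the boundary of the set.

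## II. Notation and Preliminaries

*Sets:* The interior and boundary of a set $\mathcal E$ are $\mathcal E^\circ$ and $\partial\mathcal E$. The Euclidean distance from $x$ to $\mathcal E$ is $d(x,\mathcal E)$. A finite set $\mathcal Y\subset\mathcal E$ is an $\epsilon$-net of $\mathcal E$ if $d(y,\mathcal Y)\le\epsilon$ for all $y\in\mathcal E$.

*Convex Sets:* Throughout, $\mathcal C\subset\mathbb R^n$, $n\ge2$, is compact and convex with nonempty interior. A *normal* at $y\in\partial\mathcal C$ is a unit vector $\nu$ with $\nu^T(w-y)\le0$ for all $w\in\mathcal C$. If $\nu^Tv<0$ for every normal at $y$, then $y+tv\in\mathcal C^\circ$ for all small $t>0$.

We call $\mathcal C$ *$R$-convex* (strongly convex with radius $R$, see [11]) if each $y\in\partial\mathcal C$ lies on the boundary of a closed ball of radius $R$ containing $\mathcal C$. Examples are intersections of balls of radius at most $R$, and smooth bodies whose principal curvatures are at least $1/R$.

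*Convex Functions:* A function $f$ is $\sigma$-strongly convex if $f-\frac\sigma2\|\cdot\|^2$ is convex. A *$\sigma$-quadratic* is a quadratic function with Hessian $\sigma I$. Subdifferentials are taken relative to the domain of the function. If $f$ is $\sigma$-strongly convex and $p\in\partial f(y)$, then
$$f(w)\ge f(y)+p^T(w-y)+\tfrac\sigma2\|w-y\|^2 \tag{1}$$
for all $w$ in the domain. We call the right side the *supporting quadratic* at $(y,p)$. Adding two such inequalities gives
$$(p-p')^T(y-y')\ge\sigma\|y-y'\|^2\quad\text{for }p\in\partial f(y),\ p'\in\partial f(y'). \tag{2}$$

Given $L>0$, let $\mathcal K(\sigma)$ be the class of $\sigma$-strongly convex, $L$-Lipschitz functions on $\mathcal C$. Such a function has a subgradient of norm at most $L$ at every point of $\mathcal C$. (At a boundary point, take a limit of interior subgradients.) The class is closed under convex combinations, uniform limits, and pointwise suprema that are finite at some point.

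## III. Problem Statement

Let $\mathcal F(\sigma)$ be the class of differentiable $\sigma$-strongly convex functions on $\mathbb R^n$ with $\|\nabla f\|\le L$ on $\mathcal C$. Given $\sigma_1,\dots,\sigma_m>0$ and points $x_1^*,\dots,x_m^*$, the region of possible minimizers inside $\mathcal C$ is
$$\mathcal N\triangleq\Big\{x\in\mathcal C^\circ:\ \exists f_i\in\mathcal F(\sigma_i),\ \ \nabla f_i(x_i^*)=0\ \ \forall i,\ \ \sum_{i=1}^m\nabla f_i(x)=0\Big\}.$$
We assume that
$$x_i^*\in\mathcal C^\circ\ \ \forall i,\qquad L_0\triangleq\max_i\max_{y\in\mathcal C}\sigma_i\|y-x_i^*\|<L. \tag{3}$$
By (2), $\mathcal N$ is empty if $L_0>L$. The second assumption therefore omits only the borderline case $L_0=L$.

We write $\bar{\mathcal N}$ for the closure of $\mathcal N$ in $\mathcal C^\circ$. Lemma 3 shows that this is exactly the region obtained when nondifferentiable functions are allowed.

### A. Problem 1

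For an arbitrary $\mathcal C$, determine $\bar{\mathcal N}$ by finite convex programs, with a bound on the error.

### B. Problem 2

For a strongly convex $\mathcal C$, find an exact formula for $\bar{\mathcal N}$. Decide whether it can be put in algebraic form, as was done in [2], [3] for a gradient bound at a single point.

### C. A Preview of the Solution

For each candidate $x$ and each $i$, one extremal function $\Phi_i$ carries all possible gradients of $f_i$ at $x$, and only its values on $\partial\mathcal C$ are needed. Sampling $\partial\mathcal C$ solves Problem 1 (Theorem 1). If $\mathcal C$ is $R$-convex with $\sigma_iR<L$, these values are given by the control problem (7), which yields an exact formula (Theorem 2). For a disk, their expansion contains a logarithm, and this rules out an algebraic description (Theorem 3).

## IV. Problem 1: Gradient Constraint on a General Convex Set

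We begin with a way to build new functions in $\mathcal K(\sigma)$.

**Lemma 1.** *Let $f\in\mathcal K(\sigma)$ and let $Q$ be a $\sigma$-quadratic. Suppose that $Q(y)\le f(y)$ at every $y\in\partial\mathcal C$ where $\|\nabla Q(y)\|>L$. Then $\max\{f,Q\}\in\mathcal K(\sigma)$.*

*Proof.* The function $h=\max\{f,Q\}$ is continuous and $\sigma$-strongly convex. At each $y\in\partial\mathcal C$ it has a subgradient $p_y$ of norm at most $L$: use a subgradient of $f$ if $f(y)\ge Q(y)$, and $\nabla Q(y)$ otherwise.

Let $w\in\mathcal C^\circ$ and $0\ne p\in\partial h(w)$. The ray from $w$ in the direction $p$ meets $\partial\mathcal C$ at a point $y$. By (2), $\|p\|^2\le p_y^Tp$, so $\|p\|\le L$. Thus $h$ is $L$-Lipschitz on $\mathcal C^\circ$, and by continuity on $\mathcal C$. ∎

Fix $x\in\mathcal C^\circ$. Let $\mathcal I_i\subset\mathcal C^\circ$ be the segment joining $x_i^*$ to $x$, and define
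$$q_i(y)\triangleq\tfrac{\sigma_i}2\|y-x_i^*\|^2,\qquad \Phi_i(y)\triangleq\sup\{f(y):f\in\mathcal K(\sigma_i),\ f\le q_i\text{ on }\mathcal I_i\}.$$
We suppress the dependence on $x$, and we drop the index $i$ when discussing a single function.

By (3), $q\in\mathcal K(\sigma)$. Hence $\Phi\in\mathcal K(\sigma)$ and $\Phi\ge q$, with equality on $\mathcal I$. In particular, $\Phi$ is minimized at $x^*$. Since $f-q$ is convex for $f\in\mathcal K(\sigma)$, the condition $f\le q$ on $\mathcal I$ need only be checked at $x$ and $x^*$. Lemma 1 and the maximality of $\Phi$ give the following property.

> **(P)** Let $Q$ be a $\sigma$-quadratic with $Q\le q$ at $x$ and $x^*$. If $Q\le\Phi$ at every point of $\partial\mathcal C$ where $\|\nabla Q\|>L$, then $Q\le\Phi$ on $\mathcal C$.

**Lemma 2.** *For $g\in\mathbb R^n$, the following are equivalent:*

*(i) $g\in\partial f(x)$ for some $f\in\mathcal K(\sigma)$ minimized at $x^*$;*

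*(ii) $g\in\partial\Phi(x)$;*

*(iii) $g^T(x-x^*)\ge\sigma\|x-x^*\|^2$, and $q(x)+g^T(y-x)+\frac\sigma2\|y-x\|^2\le\Phi(y)$ for all $y\in\partial\mathcal C$.*

*Proof.* Assume (i), and add a constant to $f$ so that $f(x)=q(x)$. By (1) at $(x^*,0)$, we have $f(x^*)\le0$. Thus $f\le\Phi$ with equality at $x$, which gives (ii).

Statement (ii) implies (i) with $f=\Phi$. It implies (iii) by (1) and (2).

Assume (iii), and let $Q(y)=q(x)+g^T(y-x)+\frac\sigma2\|y-x\|^2$. The first inequality in (iii) says that $Q(x^*)\le0$. Property (P) gives $Q\le\Phi$ on $\mathcal C$. Equality holds at $x$, so (ii) follows. ∎

Next we relate the classes $\mathcal K(\sigma_i)$ to the differentiable functions that define $\mathcal N$.

**Lemma 3.** *For $x\in\mathcal C^\circ$, the following are equivalent:*

*(i) $x\in\bar{\mathcal N}$;*

*(ii) $x$ minimizes $\sum_if_i$ for some $f_i\in\mathcal K(\sigma_i)$ minimized at $x_i^*$;*

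*(iii) $0\in\sum_i\partial\Phi_i(x)$.*

*Proof.* Statements (ii) and (iii) are equivalent by Lemma 2 and the subdifferential sum rule at an interior point.

Assume (i). Take points of $\mathcal N$ converging to $x$, and normalize the associated functions to vanish at $x_i^*$. By the Arzelà–Ascoli theorem, a subsequence of these functions converges uniformly on $\mathcal C$. The limits satisfy (ii).

Assume (ii). It suffices to approximate each $f_i$, uniformly on $\mathcal C$, by members of $\mathcal F(\sigma_i)$ minimized at $x_i^*$. Indeed, by strong convexity, the minimizers over $\mathcal C$ of the approximating sums then converge to $x$. They are eventually interior, and so belong to $\mathcal N$.

Normalize $f(x^*)=0$, so that $f\ge q$. For $\delta\in(0,1)$, the function $h=(1-\delta)f+\delta q$ has Lipschitz constant less than $L$ on $\mathcal C$. Choose $\lambda\in(1,1+\delta)$ so that both $q$ and
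$$h^\lambda(y)\triangleq\lambda^2h\big(x^*+(y-x^*)/\lambda\big) \tag{4}$$
are $L$-Lipschitz on $\mathcal C'=x^*+\lambda(\mathcal C-x^*)$. This set contains $\mathcal C$ in its interior.

The function $\max\{h^\lambda,q+\delta\}$ is $\sigma$-strongly convex and $L$-Lipschitz on $\mathcal C'$, and it equals $q+\delta$ near $x^*$. Its difference with $q$ is convex and Lipschitz, and hence extends to a convex function on $\mathbb R^n$. Add $q$ back, and convolve with a smooth radial probability density of sufficiently small support. The result belongs to $\mathcal F(\sigma)$. Near $x^*$ it equals $q$ plus a constant, so it is minimized at $x^*$. It converges to $f$ uniformly on $\mathcal C$ as $\delta$ and the radius of the support tend to zero. ∎

We now sample the boundary. For a finite set $\mathcal Y\subset\partial\mathcal C$, associate with each $i$ the following triples of point, value and subgradient:
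$$(x_i^*,0,0),\qquad(x,q_i(x),g_i),\qquad(y,v_{iy},p_{iy})\quad(y\in\mathcal Y).$$
Let $\mathcal N_{\mathcal Y}$ be the set of $x\in\mathcal C^\circ$ for which the unknowns $g_i,v_{iy},p_{iy}$ can be chosen so that
$$\sum_ig_i=0,\qquad\|p_{iy}\|\le L,\qquad v'\ge v+p^T(w'-w)+\tfrac{\sigma_i}2\|w'-w\|^2. \tag{5}$$
The last inequality is imposed for every ordered pair of triples $(w,v,p)$, $(w',v',p')$ associated with the same $i$. For fixed $x$, this is a second-order cone feasibility problem.

**Theorem 1.** *For every finite $\mathcal Y\subset\partial\mathcal C$, we have $\bar{\mathcal N}\subseteq\mathcal N_{\mathcal Y}$. Moreover, there are $c,\epsilon_0>0$, depending only on the problem data, such that for every $\epsilon$-net $\mathcal Y$ of $\partial\mathcal C$ with $\epsilon\le\epsilon_0$,*
$$x\in\mathcal N_{\mathcal Y}\ \text{ and }\ d(x,\partial\mathcal C)>c\,\epsilon^{1/3}\quad\Longrightarrow\quad d(x,\mathcal N)\le c\,\epsilon^{1/3}. \tag{6}$$
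*Consequently, $\bar{\mathcal N}=\bigcap_k\mathcal N_{\mathcal Y_k}$ for any sequence of $\epsilon_k$-nets $\mathcal Y_k$ with $\epsilon_k\to0$.*

*Proof.* If $x\in\bar{\mathcal N}$, Lemma 3 shows that values and subgradients of the functions $\Phi_i$ solve (5).

Conversely, take a solution of (5). As in [7], let $f_i$ be the maximum of the quadratics $v+p^T(\cdot-w)+\frac{\sigma_i}2\|\cdot-w\|^2$ over the triples associated with $i$. Then $f_i$ is $\sigma_i$-strongly convex on $\mathbb R^n$ and has the prescribed values and subgradients. In particular, $f_i$ is minimized at $x_i^*$, and $F=\sum_if_i$ is minimized at $x$.

Put
$$\sigma_0=\min_i\sigma_i,\qquad r=\min_id(x_i^*,\partial\mathcal C),\qquad t=(L\epsilon^2/\sigma_0)^{1/3}.$$
For small $\epsilon$ we have $\epsilon<t<r/2$. We claim that $f_i$ is $L$-Lipschitz on $\mathcal C_t=\{w\in\mathcal C:d(w,\partial\mathcal C)\ge t\}$.

Let $w\in\mathcal C_t$ and $0\ne p\in\partial f_i(w)$. Choose $y\in\mathcal Y$ within $\epsilon$ of the point where the ray from $w$ along $p$ meets $\partial\mathcal C$. The angle $\beta$ between $y-w$ and $p$ is acute, with $\sin\beta\le\epsilon/t$. Hence $\cos\beta\ge1-\epsilon^2/t^2=1-\sigma_0t/L>0$. By (2),
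$$L\ge\|p\|\cos\beta+\sigma_0\|y-w\|\ge\|p\|(1-\sigma_0t/L)+\sigma_0t.$$
Thus $\|p\|\le L$, which proves the claim.

Let $\lambda=(1-t/r)^{-1}$. By convexity, $x_i^*+(\mathcal C-x_i^*)/\lambda\subseteq\mathcal C_t$. The dilation $f_i^\lambda$, defined as in (4), is therefore $\lambda L$-Lipschitz on $\mathcal C$. Set
$$\delta=\frac{(\lambda-1)L}{\lambda L-L_0},\qquad\hat f_i=(1-\delta)f_i^\lambda+\delta q_i.$$
Then $\hat f_i\in\mathcal K(\sigma_i)$, and $\hat f_i$ is minimized at $x_i^*$. Both $\lambda-1$ and $\delta$ are $O(t)$. The claim and $f_i(x_i^*)=0$ thus show that $\hat F=\sum_i\hat f_i$ satisfies $|\hat F-F|\le c_1t$ on $\mathcal C_t$, where $c_1>0$ depends only on the data.

Let $\rho=(5c_1t/\sigma_0)^{1/2}$, and suppose that $d(x,\partial\mathcal C)>\rho+t$. The ball of radius $\rho$ about $x$ then lies in $\mathcal C_t$. On its boundary,
$$\hat F-\hat F(x)\ge\tfrac{\sigma_0}2\rho^2-2c_1t>0.$$
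The minimizer of the convex function $\hat F$ therefore lies in this ball, and it belongs to $\bar{\mathcal N}$ by Lemma 3. Since $\rho+t=O(\epsilon^{1/3})$, this proves (6). The last assertion follows by applying (6) to a fixed $x\in\mathcal C^\circ$. ∎

## V. Problem 2: Gradient Constraint on a Strongly Convex Set

### A. An Exact Formula

For $x\in\mathcal C^\circ$ and $y\in\mathcal C$, define
$$V_i(y)\triangleq\inf_{\gamma,z}\int_0^\infty e^{-s}\Big[L\|\dot\gamma+z-\gamma\|+\frac{\sigma_i}2\big(\|z-x_i^*\|^2-\|z-\gamma\|^2\big)\Big]ds. \tag{7}$$
The infimum is over Lipschitz curves $\gamma:[0,\infty)\to\mathcal C$ with $\gamma(0)=y$, and measurable functions $z:[0,\infty)\to\mathcal I_i$.

Denote the bracket in (7) by $\ell(s)$. Concatenating curves shows that, for every admissible pair $(\gamma,z)$ and every $T>0$,
$$V(y)\le\int_0^Te^{-s}\ell(s)\,ds+e^{-T}V(\gamma(T)). \tag{8}$$
The next lemma holds for every $\mathcal C$.

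**Lemma 4.** *We have $\Phi\le V$ on $\mathcal C$, and $V$ is finite and $L$-Lipschitz.*

*Proof.* Take an admissible pair and put $\varphi=\Phi\circ\gamma$. At almost every $s>0$, both $\varphi$ and $\gamma$ are differentiable. For such $s$, choose $p\in\partial\Phi(\gamma(s))$ with $\|p\|\le L$. The function $\varphi-p^T\gamma$ has a minimum at $s$, so $\dot\varphi=p^T\dot\gamma$ there. By (1) and $\Phi(z)=q(z)$,
$$\varphi-\dot\varphi\le q(z)-\tfrac\sigma2\|z-\gamma\|^2-p^T(\dot\gamma+z-\gamma)\le\ell.$$
Multiplying by $e^{-s}$ and integrating gives $\Phi(y)\le V(y)$.

Constant pairs show that $V$ is finite. Apply (8) to the segment from $y$ to $w$, traversed in time $T$, and let $T\to0$. This gives $V(y)\le V(w)+L\|y-w\|$. ∎

To prove equality on the boundary, we study the supporting quadratics of $\Phi$ there.

**Lemma 5.** *Suppose that $\mathcal C$ is $R$-convex with $\sigma R<L$. At each $y\in\partial\mathcal C$, there is exactly one $p(y)\in\partial\Phi(y)$ of norm at most $L$. It has the following properties:*

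*(i) $\|p(y)\|=L$, and $\nu^Tp(y)\ge0$ for every normal $\nu$ at $y$;*

*(ii) $p(\cdot)$ is continuous, and $\Phi(w)=\Phi(y)+p(y)^T(w-y)+o(\|w-y\|)$ as $w\to y$ in $\partial\mathcal C$;*

*(iii) it satisfies*
$$\Phi(y)=\min_{z\in\{x,x^*\}}\Big[q(z)-\tfrac\sigma2\|y-z\|^2+p(y)^T(y-z)\Big]. \tag{9}$$

*Proof.* Take any $p\in\partial\Phi(y)$ with $\|p\|\le L$, and let $Q\le\Phi$ be its supporting quadratic. Let $y-R\nu$, with $\|\nu\|=1$, be the center of a ball of radius $R$ containing $\mathcal C$. Then $\nu^T(w-y)\le-\|w-y\|^2/(2R)$ for all $w\in\mathcal C$.

First, suppose that $\|p\|<L$. For $\eta,\delta>0$, put
$$Q'(w)=Q(w)+\eta\big(\delta+\nu^T(w-y)\big).$$
On $\mathcal C$, we can have $Q'>Q$ only where $\|w-y\|^2<2R\delta$. On that set, $\|\nabla Q'\|\le\|p\|+\eta+\sigma\sqrt{2R\delta}$. For small $\eta$ and $\delta$, this bound is less than $L$ and the set does not meet $\mathcal I$. Property (P) gives $Q'\le\Phi$, contradicting $Q'(y)=\Phi(y)+\eta\delta$. Hence $\|p\|=L$.

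Second, suppose that $Q<q$ at both $x$ and $x^*$. Define
$$H(w)=\Phi(y)+\tfrac\sigma2\big(\|w-y+R\nu\|^2-R^2\big).$$
Then $H(y)=\Phi(y)$, and on $\mathcal C$ we have $H\le\Phi(y)$ and $\|\nabla H\|\le\sigma R$. Choose $\eta\in(0,1)$ so small that $(1-\eta)Q+\eta H<q$ at $x$ and $x^*$. For $\delta>0$, put
$$Q'=(1-\eta)Q+\eta H+\delta.$$
If $w\in\mathcal C$ and $\|\nabla Q'(w)\|>L$, the triangle inequality gives $\|\nabla Q(w)\|>L+\eta(L-\sigma R)$. Since $\|\nabla Q(y)\|=L$,
$$Q(w)-H(w)\ge Q(w)-Q(y)=\frac{\|\nabla Q(w)\|^2-L^2}{2\sigma}\ge\frac{\eta L(L-\sigma R)}\sigma.$$
Thus $Q'(w)\le Q(w)\le\Phi(w)$ at every such $w$, provided that $\delta\le\eta^2L(L-\sigma R)/\sigma$. For small $\delta$, we also have $Q'\le q$ at $x$ and $x^*$. Property (P) now contradicts $Q'(y)=\Phi(y)+\delta$. Therefore $Q\le q$ at $x$ and $x^*$, with equality at one of them. This is (9).

The vector $p$ is unique, since the midpoint of two distinct choices would be a subgradient of norm less than $L$. For any normal $\nu$ at $y$ and any $s>0$, the vector $p+s\nu$ is also a subgradient. Its norm is therefore at least $L$, and letting $s\to0$ gives $\nu^Tp\ge0$.

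Finally, $p(\cdot)$ is continuous because it is bounded and, by uniqueness, has a closed graph. The expansion in (ii) follows from
$$p(y)^T(w-y)\le\Phi(w)-\Phi(y)\le p(w)^T(w-y).\qquad ∎$$

**Lemma 6.** *Under the assumptions of Lemma 5, $V=\Phi$ on $\partial\mathcal C$.*

*Proof.* By Lemma 4, $V-\Phi$ attains its maximum $M\ge0$ over $\partial\mathcal C$ at some point $y$. Let $p=p(y)$, let $z$ attain the minimum in (9), and put $\xi=y-z$. Since $z\in\mathcal C^\circ$, we have $\nu^T\xi>0$ for every normal $\nu$ at $y$.

Fix $\eta>0$. By Lemma 5(i), $y+t(-\eta\xi-p)\in\mathcal C^\circ$ for small $t>0$. For a large fixed $A$, the point $y+t(A\xi-p)$ lies outside $\mathcal C$ for all $t>0$. So for small $t$ there is $\alpha_t\in[-\eta,A]$ such that
$$w_t\triangleq y+t(\alpha_t\xi-p)\in\partial\mathcal C.$$

Let $\gamma$ move at constant velocity from $y$ to $w_t$ in time $T=t(\alpha_t+2\eta)$, and keep $z$ constant. Then $\eta t\le T=O(t)$, $\gamma=y+O(t)$, and
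$$T(\dot\gamma+z-y)=-t(p+2\eta\xi).$$
By (9), $q(z)-\frac\sigma2\|\xi\|^2=\Phi(y)-p^T\xi$. Hence
$$\int_0^Te^{-s}\ell\,ds=tL\|p+2\eta\xi\|+T\big(\Phi(y)-p^T\xi\big)+O(t^2).$$
Also, $V(w_t)\le\Phi(w_t)+M$, so Lemma 5(ii) gives
$$e^{-T}V(w_t)\le(1-T)(\Phi(y)+M)+t(\alpha_tp^T\xi-L^2)+o(t).$$
Substituting these estimates into (8), with $V(y)=\Phi(y)+M$, yields
$$TM\le t\big(L\|p+2\eta\xi\|-L^2-2\eta p^T\xi\big)+o(t)\le2\eta^2\|\xi\|^2t+o(t).$$
The last step uses $L\|v\|\le\frac12(L^2+\|v\|^2)$ and $\|p\|=L$. Since $T\ge\eta t$, letting $t\to0$ gives $M\le2\eta\|\xi\|^2$. As $\eta$ was arbitrary, $M=0$. ∎

**Theorem 2.** *Suppose that $\mathcal C$ is $R$-convex and $\sigma_iR<L$ for all $i$. Under (3), this holds whenever $\mathcal C$ is a ball and $R$ is its radius. A point $x\in\mathcal C^\circ$ belongs to $\bar{\mathcal N}$ if and only if there are $g_1,\dots,g_m$ with $\sum_ig_i=0$ such that, for each $i$,*
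$$\begin{aligned}
&g_i^T(x-x_i^*)\ge\sigma_i\|x-x_i^*\|^2,\\
&g_i^T(y-x)+\tfrac{\sigma_i}2\big(\|x-x_i^*\|^2+\|y-x\|^2\big)\le V_i(y)\quad\forall y\in\partial\mathcal C.
\end{aligned} \tag{10}$$

*Suppose in addition that $\partial\mathcal C$ is of class $C^1$, with normal $\nu$ and tangential gradient $\nabla_\top$. Then $V_i|_{\partial\mathcal C}$ is the unique $v\in C^1(\partial\mathcal C)$ with $\|\nabla_\top v\|\le L$ that satisfies*
$$v(y)=\min_{z\in\{x,x_i^*\}}\Big[q_i(z)-\tfrac{\sigma_i}2\|y-z\|^2+\Big(\nabla_\top v+\sqrt{L^2-\|\nabla_\top v\|^2}\;\nu\Big)^T(y-z)\Big]. \tag{11}$$

*Proof.* For a ball of radius $R$, we have $\sigma_iR\le L_0<L$. The characterization (10) follows from Lemmas 2, 3 and 6.

If $\partial\mathcal C$ is of class $C^1$, Lemma 5(ii) shows that $\Phi_i|_{\partial\mathcal C}$ is $C^1$. Its tangential gradient is the tangential part of $p(y)$, and Lemma 5(i) determines the normal part. Thus (9) becomes (11).

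Let $v$ and $\tilde v$ be two solutions of (11). Their tangential gradients agree at a maximum of $v-\tilde v$, so (11) gives $v=\tilde v$ there. The same holds at a minimum, and hence $v=\tilde v$ everywhere. ∎

In the plane, (11) is a scalar first-order differential equation with a unique periodic solution.

*Comparison with [1].* By Lemma 4, the conditions (10) are necessary for every $\mathcal C$. The constant pair $\gamma\equiv y$, $z\equiv x$ in (7) shows that they imply
$$g_i^T(y-x)+\sigma_i\|y-x\|^2\le L\|y-x\|\qquad\forall y\in\partial\mathcal C. \tag{12}$$
Choosing $y-x$ in the direction of $g_i$ gives $\|g_i\|\le L-\sigma_id(x,\partial\mathcal C)$. The outer approximation of [1] is derived from this bound and the first line of (10) alone [1, Lemmas 7–9].

For an example, take the unit disk with $L=2$, $\sigma_1=\sigma_2=1$ and $x_{1,2}^*=(\mp\frac12,0)$. At $x=(0,s)$ with $0\le s<1$, the condition of [1] reduces to $\frac12+2s^2\le1+s$. It allows all $s\le(1+\sqrt5)/4\approx0.809$. In contrast, the first line of (10) forces the first coordinate of $g_1$ to be at least $\frac12+2s^2$. Inequality (12) with $y=(\sqrt{1-s^2},s)$ bounds this coordinate by $2-\sqrt{1-s^2}$. This one instance of (12) already gives $s<0.588$.

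### B. Nonexistence of an Algebraic Description

In this subsection, $\mathcal C$ is the closed unit disk, $m=2$, $\sigma_1=1$ and $x_1^*=0$. Write $y_\theta=(\cos\theta,\sin\theta)$. We first solve (11) to first order as $L\downarrow1$.

Let $U$ be the even, $2\pi$-periodic, continuous function with $U=1$ on $[\frac\pi2,\pi]$ and
$$U(\theta)=\frac{1-(1-\cos\theta)\ln(1-\cos\theta)}{1+\cos\theta},\qquad0<\theta<\tfrac\pi2. \tag{13}$$

**Lemma 7.** *Let $x=(\frac12,0)$ and $L=1+\epsilon$, and fix $\theta\in(0,\frac\pi2)$. As $\epsilon\downarrow0$,*
$$h(\theta,\epsilon)\triangleq\max_{g\in\partial\Phi_1(x)}g^T(y_\theta-x)=x^T(y_\theta-x)+\epsilon U(\theta)+O(\epsilon^2).$$
*The maximum is attained at a vector $g=x+O(\epsilon)$.*

*Proof.* We first let $\theta$ range over all angles. Put $u(\theta)=\Phi_1(y_\theta)-\frac12\ge0$ and $y_\theta^\perp=(-\sin\theta,\cos\theta)$. By Lemma 5, $p(y_\theta)=y_\theta+a$, where
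$$a=b\,y_\theta+u'y_\theta^\perp,\qquad b=\sqrt{L^2-(u')^2}-1\le\epsilon.$$
Equation (9) reads
$$u=b-\max\{0,a^Tx\}=b-\tfrac12\max\{0,\ b\cos\theta-u'\sin\theta\}. \tag{14}$$
In particular, $u\le\epsilon$. The supporting quadratic at $y_\theta$ is
$$Q(w)=\tfrac12\|w\|^2+u(\theta)+a^T(w-y_\theta).$$
Evaluating $Q\le\Phi_1$ at $\pm y_\theta^\perp$ gives $u\pm u'-b\le\epsilon$, so $|u'|\le2\epsilon$. Therefore $b=\epsilon+O(\epsilon^2)$ and $a=O(\epsilon)$, uniformly in $\theta$.

On $(0,\frac\pi2)$, put $\tau=\tan(\theta/2)$ and $k=(1+\tau^2)/(2\tau^2)>1$. Then $\cos\theta=1-1/k$, and
$$U=\frac{1+\tau^2}2+\tau^2\ln k,\qquad\frac{dU}{d\tau}=\tau\Big(2\ln k-1+\frac1k\Big)>0.$$
This derivative tends to zero at $\tau=0$ and at $\tau=1$. Hence $U$ is $C^1$ on $\mathbb R$, and $U<1$ on $(0,\frac\pi2)$. Substituting $U'\sin\theta=\tau\,dU/d\tau$ gives $U=1-\frac12(\cos\theta-U'\sin\theta)$ on this interval. It follows that, for all $\theta$,
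$$U=1-\tfrac12\max\{0,\ \cos\theta-U'\sin\theta\}. \tag{15}$$
At a maximum or minimum of $u-\epsilon U$ we have $u'=\epsilon U'$. Comparing (14) and (15) at these points shows that $u=\epsilon U+O(\epsilon^2)$ uniformly.

Now fix $\theta\in(0,\frac\pi2)$. By (1), every $g\in\partial\Phi_1(x)$ satisfies
$$g^T(y_\theta-x)\le x^T(y_\theta-x)+u(\theta).$$
Since $U(\theta)<1$, we have $u<b$ for small $\epsilon$, so (14) gives $u=a^T(y_\theta-x)$. Then $Q(x)=\Phi_1(x)$. The vector $g=\nabla Q(x)=x+a$ therefore belongs to $\partial\Phi_1(x)$ and attains the bound. ∎

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. By the Tarski–Seidenberg theorem [12], any set defined from semialgebraic sets by a first-order formula over the reals is semialgebraic. In particular, closures, suprema and pointwise limits in a semialgebraic family are semialgebraic.

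**Theorem 3.** *Let $\mathcal C$ be the unit disk, $m=2$, $\sigma_1=1$ and $x_1^*=0$. The set of tuples $(x,x_2^*,\sigma_2,L)$ that satisfy (3) and $x\in\mathcal N$ is not semialgebraic. The same holds with $\bar{\mathcal N}$ in place of $\mathcal N$.*

*Proof.* If the first set were semialgebraic, the second would be too. Suppose, then, that the second is semialgebraic.

Fix $\theta\in(0,\frac\pi2)$ with $\frac12<\cos\theta<\frac58$. Take
$$x=(\tfrac12,0),\qquad x_2^*=\tfrac12(x+y_\theta),\qquad L=1+\epsilon,\qquad0<\sigma_2\le\tfrac15.$$
These data satisfy (3). We claim that, for small $\epsilon$,
$$x\in\bar{\mathcal N}\iff\sigma_2\le S(\theta,\epsilon)\triangleq\frac{2h(\theta,\epsilon)}{\|y_\theta-x\|^2}. \tag{16}$$

If $x\in\bar{\mathcal N}$, Lemmas 2 and 3 give $g\in\partial\Phi_1(x)$ with $g^T(x_2^*-x)\ge\sigma_2\|x_2^*-x\|^2$. This implies $\sigma_2\le S$.

Conversely, suppose that $\sigma_2\le S$, and let $g$ be the maximizer from Lemma 7. The quadratic
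$$Q(w)=q_2(x)-g^T(w-x)+\tfrac{\sigma_2}2\|w-x\|^2$$
equals $q_2$ at $x$ and satisfies $Q(x_2^*)\le0$. On $\mathcal C$, its gradient has norm at most $\frac12+O(\epsilon)+\frac25<L$. By (P), $Q\le\Phi_2$, so $-g\in\partial\Phi_2(x)$. Lemma 3 gives $x\in\bar{\mathcal N}$, which proves (16).

As $\epsilon\downarrow0$, $S$ tends to $(\cos\theta-\frac12)/(\frac54-\cos\theta)$, which lies in $(0,\frac15)$. Thus, for small $\epsilon$, $S$ is the supremum of the values $\sigma_2\le\frac15$ for which $x\in\bar{\mathcal N}$. By our assumption, this supremum is a semialgebraic function of $(\cos\theta,\epsilon)$. By Lemma 7,
$$U(\theta)=\lim_{\epsilon\downarrow0}\frac1\epsilon\Big[\tfrac12S(\theta,\epsilon)\|y_\theta-x\|^2-x^T(y_\theta-x)\Big],$$
so $U$ is a semialgebraic function of $\cos\theta$ on $(\frac12,\frac58)$. By (13), the logarithm is then semialgebraic on an interval, and so satisfies a nontrivial polynomial relation there. This is impossible, since the logarithm is transcendental. ∎

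## VI. Conclusions

We characterized the possible minimizers, inside a convex set, of a sum of any number of strongly convex functions whose gradients are bounded on that set. For a general set, the closure of this region is the limit of finite convex feasibility problems. For balls and other sufficiently curved sets, it is given exactly by (7) and (10). Unlike the region for a gradient bound at a single point, it has no semialgebraic description in terms of the data.

For sets with flat faces, such as boxes, Theorem 1 applies, but we have shown only that (10) is necessary. It remains open when (10) is also sufficient for such sets, and whether the exponent $1/3$ in Theorem 1 can be improved.
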